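# Correlated equilibria of competitive portfolio selection in a non-Markovian financial market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Zhang studied Nash equilibria of $n$ investors with relative performance concerns in a complete Brownian market with bounded random coefficients. We ask what changes if each investor first receives a private signal that is independent of the market. Throughout, competition weights are positive, rivals' trades are not observed, and equilibria have finite expected utilities.

For CARA agents who care only about relative wealth, a Nash equilibrium requires the terminal state price density to be constant. We prove that a correlated equilibrium exists if and only if this density is bounded away from zero. Unless the density is constant, infinitely many signal values are needed. For these agents we also compute the exact trade-off between welfare and regret in approximate equilibria. For all CARA parameters we determine the set of correlated equilibrium payoffs up to its boundary.

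For CRRA agents with a common risk tolerance $\delta\ne1$ and a common competition weight $\theta$, the Nash equilibrium is the only correlated equilibrium if and only if $\theta(1/\delta-1)\le n/(n-1)$. When every agent is above this threshold, we determine the payoff set up to its boundary, also for heterogeneous preferences.

## 1. Introduction

In the portfolio problem of Merton [11], an investor is judged by her own wealth. Espinosa and Touzi [4] and Lacker and Zariphopoulou [10] added a comparison with the average wealth of her peers, which turns the problem into a game. Its Nash equilibria have been studied in many settings. Bäuerle and Göll [2] treated additive comparisons in semimartingale markets, and Fu and Zhou [6] treated power utilities with random coefficients. Frei and dos Reis [5] showed that portfolio constraints can destroy exact equilibria while leaving approximate ones.

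Wang, Xu and Zhang [15] let all market coefficients be random, including the interest rate. When every CARA agent has competition weight one, they found that there is no Nash equilibrium unless the coefficients satisfy a certain identity, and then there are infinitely many. Their identity says that the terminal state price density $H$ is constant. Otherwise, each agent wants to be above the average in the states where wealth is cheap, and they cannot all succeed.

Can payoff-irrelevant information remove this obstruction? More generally, what are the correlated equilibria, in the sense of Aumann [1], of the games in [15]? We consider $n\ge2$ agents with positive competition weights. They receive private signals at time zero and afterwards observe only the market.

For CARA agents with weight one, a correlated equilibrium exists exactly when $\operatorname{ess\,inf}H>0$ (Theorem 3.1). This condition fails for every nonzero deterministic Sharpe ratio, so the phenomenon needs the random coefficients of [15]. It can hold when $H$ is not constant. Neither mixed strategies nor finitely many signal values then produce an equilibrium, but countably many do. For these agents we also find the least regret compatible with a given level of welfare, in every market (Theorem 3.6). For general weights, the equilibrium certainty equivalents form an explicit polyhedron, up to its boundary (Theorem 3.3).

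For identical CRRA agents with $\delta\ne1$, the answer does not depend on the market. The correlated equilibrium is unique exactly when $\theta(1/\delta-1)\le n/(n-1)$ (Theorem 4.2). If all agents are above this threshold, they need not be identical, and their logarithmic payoffs relative to the Nash payoffs form an explicit cone, up to its boundary (Theorem 4.1).

Correlated equilibria of infinite games were studied by Hart and Schmeidler [7], and those of mean field games by Campi and Fischer [3]. We know of no earlier treatment for the present games. Our construction corrects one agent's incentives with rare profiles, corrects her rivals' incentives at those profiles with still rarer ones, and continues indefinitely. Such chains of increasingly unlikely types are familiar from Rubinstein [13] and Weinstein and Yildiz [16]. The contrast between finite and infinite signal sets is suggested by the theory of positive eigenfunctions [14]; see Remark 3.5. Our uniqueness proof for $\delta>1$ is in the spirit of Neyman's argument for potential games [12].

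Section 2 formulates the games and gives the general construction. Sections 3 and 4 treat CARA and CRRA utilities, and Section 5 concludes. The appendix contains a lemma on bets with zero price.

### Notation

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F_T,\mathbb P)$ with augmented natural filtration $\{\mathcal F_t\}_{0\le t\le T}$. For $a\in\mathbb R^n$, we write $\bar a$ for the arithmetic mean of its entries and, if they are positive, $\hat a$ for their geometric mean. Products, exponentials, logarithms and inequalities of vectors are taken componentwise. The essential supremum norm is $\|\cdot\|$, and $\kappa$ is a positive constant that may change from line to line.

We use Lyapunov's convexity theorem [9] in the following form. Given finitely many atomless probability measures and nonnegative numbers $t_1,\dots,t_d$ with sum one, there is a measurable partition $E_1,\dots,E_d$ such that each of the measures gives $E_i$ mass $t_i$. Every probability measure equivalent to $\mathbb P$ on $\mathcal F_T$ is atomless.

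## 2. Problem Formulation

### 2.1. The market and agents' preferences

As in [15], the interest rate $r$, the appreciation rate $\mu$ and the volatility $\sigma$ are bounded progressively measurable processes, and $\sigma$ is bounded below by a positive constant. Put $\rho=(\mu-r)/\sigma$ and
$$H(t)=\exp\Big(-\int_0^t\big(r+\tfrac12\rho^2\big)\,ds-\int_0^t\rho\,dW\Big),\qquad H=H(T).$$
The variable $H$ has moments of all real orders. Define
$$B=\mathbb E[H],\qquad Z=\frac HB,\qquad d\mathbb Q=Z\,d\mathbb P,\qquad h=\mathbb E^{\mathbb Q}[\log Z]\ge0,\qquad \underline Z=\operatorname{ess\,inf}Z .$$
Thus $B$ is the price of the zero-coupon bond and $\mathbb Q$ is the forward measure.

There are $n\ge2$ agents. Agent $j$ has initial wealth $x_j>0$, risk tolerance $\delta_j>0$ and competition weight $\theta_j\in(0,1]$. Let $X=(X_1,\dots,X_n)$ be the vector of terminal wealths.

In the **CARA case**, the utility of agent $j$ is $-M_j$, where
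$$M_j=e^{-Y_j/\delta_j},\qquad Y_j=X_j-\theta_j\bar X .$$
We set $D_j=Z$ and $a_j=(1-\theta_j/n)/\delta_j$.

In the **CRRA case**, we assume $\delta_j\neq1$ and put $p_j=1-1/\delta_j$. The utility is $M_j/p_j$, where
$$M_j=\big(X_j\hat X^{-\theta_j}\big)^{p_j}.$$
We set $D_j=HX_j/x_j$, $\beta_j=(1-\theta_j/n)p_j$ and $\gamma_j=-\theta_jp_j$.

In both cases we write
$$R_j=R_j(X)=M_j/D_j .$$
Up to a positive constant, this is marginal utility divided by the state price density.

### 2.2. Admissible strategies and correlated equilibria

The admissible sets of [15] restrict the agents' portfolios jointly. Here an agent does not know her rivals' portfolios, so we use the usual individual condition that wealth multiplied by $H(\cdot)$ is a martingale. By martingale representation (see [8]), the terminal wealths available to agent $j$ are then
$$\mathscr X_j=\{\xi\in L^1(\mathbb Q):\ \mathbb E[H\xi]=x_j\},$$
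with $\xi>0$ required in the CRRA case. We identify a portfolio with its terminal wealth.

A *device* is a probability space $(\Sigma,\mathcal S,\mathbb M)$ with sub-$\sigma$-fields $\mathcal S_1,\dots,\mathcal S_n$, where $\mathcal S_j$ is the signal of agent $j$. It is called finite or countable if $\Sigma$ is. Let $\mathbf E$ be expectation under $\mathbb M\otimes\mathbb P$, and let $\mathcal G_j=\mathcal S_j\otimes\mathcal F_T$.

A *strategy* of agent $j$ is a $\mathcal G_j$-measurable $X_j$ with $X_j(s,\cdot)\in\mathscr X_j$ for almost every $s$. It is *pure* if it does not depend on $s$. Her payoff $J_j$ is the $\mathbf E$-expectation of her utility.

**Definition 2.1.** A *correlated equilibrium* is a device and a strategy profile such that every $J_j$ is finite and no agent can increase her payoff by changing only her own strategy. A *Nash equilibrium* is a correlated equilibrium with pure strategies.

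**Lemma 2.2.** *A profile is a correlated equilibrium if and only if, for each $j$, there is an integrable $\mathcal S_j$-measurable $\lambda_j$ such that*
$$\mathbf E[R_j\mid\mathcal G_j]=\lambda_j .\tag{2.1}$$
*In that case $\mathbf E[M_j]=\mathbf E[\lambda_j]$ and*
$$\mathbf E[R_j\mid\mathcal F_T]=\mathbf E[M_j].\tag{2.2}$$

*Proof.* The variable $D_j$ is positive and $\mathcal G_j$-measurable, and $\mathbf E[D_j\mid\mathcal S_j]=1$.

Take an equilibrium and a bounded $\mathcal G_j$-measurable $f$, and put $f^0=f-\mathbf E[D_jf\mid\mathcal S_j]$. For small $|t|$, agent $j$ may use $X_j+tf^0$ in the CARA case and $X_j(1+tf^0)$ in the CRRA case. This multiplies $M_j$ by $e^{-a_jtf^0}$ or $(1+tf^0)^{\beta_j}$, respectively. Since $M_j$ is integrable, we can differentiate at $t=0$ to get $\mathbf E[M_jf^0]=0$. With $\lambda_j=\mathbf E[M_j\mid\mathcal S_j]$, this reads $\mathbf E[M_jf]=\mathbf E[\lambda_jD_jf]$, which gives (2.1).

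Conversely, (2.1) gives $\mathbf E[M_j]=\mathbf E[\lambda_j]<\infty$. The payoff from another strategy $X_j'$ is
$$-\mathbf E\big[\lambda_jD_je^{-a_j(X_j'-X_j)}\big]\qquad\text{or}\qquad p_j^{-1}\,\mathbf E\big[\lambda_jD_j(X_j'/X_j)^{\beta_j}\big].$$
Fix $s$. Under the probability $D_j(s,\cdot)\,d\mathbb P$, the difference $X_j'-X_j$ has mean zero in the first case, and the ratio $X_j'/X_j$ has mean one in the second. The functions $-e^{-a_jx}$ and $x^{\beta_j}/p_j$ are concave, so the deviation does not pay, by Jensen's inequality.

Finally, (2.2) holds because $\lambda_j$ is independent of $\mathcal F_T$. ∎

### 2.3. The correction method

By Lemma 2.2, a pure profile is a Nash equilibrium exactly when every $R_j$ is constant. We now show how private signals can replace this equality by an upper bound.

A *correction* of a pure profile $X$ for agent $j$ at level $\lambda\in(0,\infty)$ consists of pure profiles $X^1,\dots,X^d$ and weights $w_1,\dots,w_d>0$ such that
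$$X^i_j=X_j\quad(1\le i\le d),\qquad R_j(X)+\sum_{i=1}^dw_iR_j(X^i)=\lambda .\tag{2.3}$$
A *correction tree* is built as follows.

**Step 1 (The root).** The root $o$ carries a pure profile $X^o$ and the weight $w(o)=1$. Every agent is *open* at the root.

**Step 2 (The children).** For each vertex $s$ and each agent $j$ open at $s$, choose a correction of $X^s$ for $j$, at some level $\lambda_{s,j}$. Attach $d$ children to $s$, with profiles $X^i$ and weights $w(s)w_i$. The agents open at these children are those other than $j$. The vertex $s$ and these children form a *$j$-cell*.

Let $\Sigma$ be the countable set of vertices. If $j$ is open at a vertex, that vertex heads a $j$-cell. Otherwise it belongs to the $j$-cell of its parent. Hence the $j$-cells partition $\Sigma$, and $X^s_j$ does not vary within a $j$-cell. Let these cells generate $\mathcal S_j$.

**Lemma 2.3.** *Suppose that $w(\Sigma)<\infty$ and that, for every $j$,*
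$$\Lambda_j:=\frac1{w(\Sigma)}\sum_{s:\ j\text{ open at }s}w(s)\lambda_{s,j}<\infty .$$
*Then the tree, with $\mathbb M=w/w(\Sigma)$, is a correlated equilibrium, and $\mathbf E[M_j]=\Lambda_j$.*

*Proof.* On the $j$-cell $C$ headed by $s$, equation (2.3) gives $\mathbf E[R_j\mid\mathcal G_j]=w(s)\lambda_{s,j}/w(C)$. This is $\mathcal S_j$-measurable and has mean $\Lambda_j$. Apply Lemma 2.2. ∎

Let $\mathcal C$ be a class of pure profiles, each of which has all its $R_k$ bounded. Call $\mathcal C$ *correctable* if, for all $X\in\mathcal C$, all $j$, all $\lambda>\|R_j(X)\|$ and all $\eta>0$, there is a correction (2.3) by members of $\mathcal C$ with
$$\sum_{i=1}^dw_i\Big(1+\max_{k\ne j}\|R_k(X^i)\|\Big)\le\eta .\tag{2.4}$$

**Theorem 2.4.** *Let $\mathcal C$ be correctable and let $O\subset(0,\infty)^n$ be open. Suppose that for each $\lambda\in O$ there is $X\in\mathcal C$ with $R_j(X)\le\lambda_j$ for all $j$. Then every point of $O$ equals $(\mathbf E[M_j])_{j\le n}$ for some correlated equilibrium on a countable device.*

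*Proof.* Fix $\lambda\in O$, a corresponding $X$, and $\eta>0$. Build a tree with root profile $X$ and levels
$$\lambda_{o,j}=\lambda_j+\eta,\qquad\lambda_{s,j}=1+\|R_j(X^s)\|\quad(s\ne o).$$
Enumerate the pairs $(s,j)$, with $j$ open at $s$, generation by generation. For the $l$-th pair use (2.4) with tolerance $2^{-l}\eta/w(s)$. Then
$$\sum_{s\ne o}w(s)\max_{k\text{ open at }s}\lambda_{s,k}\le\eta .$$
Therefore $1\le w(\Sigma)\le1+\eta$ and $\lambda_j/(1+\eta)\le\Lambda_j\le\lambda_j+2\eta$. By Lemma 2.3, $O$ lies in the closure of the set of vectors $(\mathbf E[M_j])_j$ attained by equilibria on countable devices.

That set is convex, since a publicly observed coin can choose between two equilibria. A convex subset of $\mathbb R^n$ contains the interior of its closure, so it contains $O$. ∎

## 3. The CARA utility case

We first settle existence and describe the payoffs. We then turn to finite devices and approximate equilibria. Put
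$$y_j=\frac{x_j-\theta_j\bar x}{B},\qquad v_j=y_j+\delta_jh,\qquad c_j=-\delta_j\log\mathbf E[M_j].$$
Here $c_j$ is the certainty equivalent of agent $j$. Every pure profile satisfies $\mathbb E^{\mathbb Q}[Y_j]=y_j$. Jensen's inequality gives $\mathbb E[M_j]=\mathbb E^{\mathbb Q}[M_j/Z]\ge e^{-v_j/\delta_j}$. Integrating over $s$, we obtain for every profile on every device
$$c_j\le v_j .\tag{3.1}$$

If $\bar\theta<1$, the pure profile
$$X_j^*=Y_j^*+\frac{\theta_j}{1-\bar\theta}\,\overline{Y^*},\qquad Y_j^*=v_j-\delta_j\log Z,\tag{3.2}$$
has $R_j(X^*)=e^{-v_j/\delta_j}$. It is the Nash equilibrium of [15], written in terms of terminal wealth.

If $\bar\theta=1$, then $\bar Y=0$. With $\alpha_j=\delta_j/(n\bar\delta)$ we have $\prod_jM_j^{\alpha_j}=1$. For any profile with finite payoffs, the conditional Hölder inequality yields
$$\prod_j\Phi_j^{\alpha_j}\ge e^{\bar c/\bar\delta},\qquad\text{where }\ \Phi_j=\frac{\mathbf E[M_j\mid\mathcal F_T]}{\mathbf E[M_j]}.\tag{3.3}$$

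**Theorem 3.1 (Existence under full competition).** *Let $\bar\theta=1$. A correlated equilibrium exists if and only if $\underline Z>0$. In that case there is one on a countable device in which every $X_j$ has moments of all positive orders and*
$$|X_j-\bar X|\le\kappa\,(1+|\log Z|),$$
*with $\kappa$ independent of the signals.*

*Proof.* In an equilibrium, (2.2) gives $\Phi_j=Z$ for all $j$. By (3.3),
$$\underline Z\ge e^{\bar c/\bar\delta}>0 .\tag{3.4}$$

Conversely, let $\underline Z>0$, and write $N_j=e^{y_j/\delta_j}M_j$. Given a pure profile $X$, an agent $j$ and $\xi\in L^1(\mathbb Q)$ with $\mathbb E^{\mathbb Q}[\xi]=0$, define a pure profile by
$$X_j'=X_j,\qquad X_k'=X_j+\frac{x_k-x_j}{B}+\frac{n\delta_j}{n-1}\,\xi\quad(k\ne j).\tag{3.5}$$
The rivals copy agent $j$ and add a common bet. Direct calculation gives
$$Y_j(X')=y_j-\delta_j\xi,\qquad Y_k(X')=y_k+\frac{\delta_j}{n-1}\,\xi\quad(k\neq j).\tag{3.6}$$
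In particular $N_j(X')=e^\xi$.

Choose, in this order,
$$b=1+h+\log\frac2{\underline Z},\qquad L=\exp\Big(b\,\frac{\max_j\delta_j}{\min_j\delta_j}\Big),\qquad\lambda=\frac{2L}{\underline Z},$$
and an integer $d\ge2n\lambda e^{1+h}$. We build a correction tree in which
$$N_j(X^s)\le L\quad\text{whenever $j$ is open at $s$.}\tag{3.7}$$
At the root everyone holds the bond, so $X_j^o=x_j/B$ and $N_j(X^o)=1$.

Let $j$ be open at $s$, and put $G=\lambda Z-N_j(X^s)$. By (3.7), $\lambda Z/2\le G\le\lambda Z$. Lemma A.1 supplies bets $\xi_1,\dots,\xi_d$ of zero price and a weight $w>0$ with
$$w\sum_ie^{\xi_i}=G,\qquad dw\le\frac1{2n},\qquad -b\le\xi_i\le\log Z+\log(2+2d^2).\tag{3.8}$$
Define $X^i$ from $X^s$ by (3.5) with $\xi=\xi_i$. Then
$$N_j(X^s)+w\sum_iN_j(X^i)=\lambda Z,$$
so this is a correction at level $\lambda e^{-y_j/\delta_j}$. By (3.6) and the lower bound on $\xi_i$, we have $N_k(X^i)\le L$ for $k\ne j$. Thus (3.7) passes to the children.

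At most $n$ agents are open at any vertex, so generation $g$ has total weight at most $2^{-g}$. The levels are bounded, and Lemma 2.3 gives a correlated equilibrium.

The bound on $X_j-\bar X$ follows from (3.6) and (3.8). By (3.5), in generation $g$ we have $|X_k^s|\le\kappa(1+g)(1+|\log Z|)$. This gives the moments. ∎

**Remark 3.2.** The condition of [15] for a Nash equilibrium at $\bar\theta=1$ is equivalent to $Z=1$. The condition $\underline Z>0$ says that the growth-optimal terminal wealth $1/H$ is bounded.

If $\rho$ is deterministic and nonzero, then $\log Z$ is a nondegenerate Gaussian variable plus a bounded one. So $\underline Z=0$, whatever the bounded interest rate.

Now let $r$ be deterministic and $\rho$ nonzero, and put $Z(t)=\mathbb E[Z\mid\mathcal F_t]$. For $\eta\in(0,1)$, replace $\rho$ by the bounded process
$$\rho^\eta(t)=\rho(t)\,\frac{(1-\eta)Z(t)}{\eta+(1-\eta)Z(t)} .$$
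By Itô's formula, this replaces $Z$ by $\eta+(1-\eta)Z$. The new market has a correlated equilibrium and no Nash equilibrium, however small $\eta$ is.

For another example, take $r=0$, with $\rho=1$ until $|W|$ first reaches $1$ and $\rho=0$ afterwards. Then $\log Z$ is bounded and not constant. The equilibrium of Theorem 3.1 therefore has bounded realized utilities.

**Theorem 3.3 (Equilibrium payoffs).** *Define*
$$\mathcal P=\begin{cases}\{c\in\mathbb R^n:\ c\le v\},&\bar\theta<1,\\[2pt] \{c\in\mathbb R^n:\ c\le v,\ \ \bar c\le\bar\delta\log\underline Z\},&\bar\theta=1,\ \underline Z>0 .\end{cases}$$
*The vector of certainty equivalents of any correlated equilibrium lies in $\mathcal P$. Every interior point of $\mathcal P$ is attained on a countable device.*

*Proof.* The first assertion is (3.1) and (3.4).

We show that the class $\mathcal C$ of all pure profiles with bounded $R_1,\dots,R_n$ is correctable. Let $X\in\mathcal C$ and $\lambda>\|R_j(X)\|$, and put $G=\lambda/R_j(X)-1$. Then $G$ is bounded below by a positive constant, and
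$$\log G\le\log\lambda+\log Z+Y_j/\delta_j\in L^1(\mathbb Q).$$
Take $\xi_i$ and $w$ from Lemma A.1 and set
$$X_j^i=X_j,\qquad X^i_k=X_k+\frac{n\delta_j}{(n-1)\theta_j}\,\xi_i\quad(k\ne j).$$
This lowers $Y_j$ by $\delta_j\xi_i$. Hence $R_j(X^i)=R_j(X)e^{\xi_i}$, and (2.3) holds with $w_i=w$. In particular, $R_j(X^i)\le\lambda/w$.

For $k\ne j$, the variable $Y_k$ changes by a fixed positive multiple of $\xi_i$. The $\xi_i$ have a lower bound independent of $i$ and $d$, so $\|R_k(X^i)\|\le\kappa$ uniformly. Since $dw\to0$, condition (2.4) holds for large $d$.

By Theorem 2.4, it remains to find, for each interior point $c$ of $\mathcal P$, a pure profile with $R_j\le e^{-c_j/\delta_j}$ for all $j$. If $\bar\theta<1$, take (3.2).

If $\bar\theta=1$, put $\Xi=\bar\delta\log Z-\bar c\ge0$. Since $\bar y=0$, we have $\mathbb E^{\mathbb Q}[\Xi]=\bar v-\bar c>0$. Define
$$Y_j=c_j-\delta_j\log Z+\frac{v_j-c_j}{\bar v-\bar c}\,\Xi,\qquad X_j=Y_j+\frac{\bar x}B .$$
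Then $\bar Y=0$ and $\mathbb E^{\mathbb Q}[Y_j]=y_j$. Thus $X_j\in\mathscr X_j$ and $X_j-\bar X=Y_j$. Since $\Xi\ge0$, we get $R_j\le e^{-c_j/\delta_j}$. ∎

The payoff set thus has nonempty interior even under arbitrarily weak competition, where the Nash equilibrium is unique. None of the additional equilibria can be obtained from a finite device.

**Theorem 3.4 (Finite devices).** *If $\bar\theta<1$, every correlated equilibrium on a finite device equals $X^*$ almost surely. If $\bar\theta=1$, a correlated equilibrium on a finite device exists if and only if $Z=1$.*

*Proof.* We may assume that all points of $\Sigma$ are measurable and have positive mass. Call the atoms of $\mathcal S_j$ the $j$-cells. By (2.1), outside one $\mathbb P$-null set,
$$\sum_{s\in C}\mathbb M(s)R_j(s,\omega)\ \text{ does not depend on }\omega,\quad\text{for every $j$ and every $j$-cell }C.\tag{3.9}$$
Fix $\omega,\omega'$ outside this set.

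Let $\bar\theta=1$. Put $U_j(s)=X_j(s,\omega)-X_j(s,\omega')$ and choose $(j,s)$ maximizing it. Then $U_j-\bar U\ge0$ on the $j$-cell of $s$, so $M_j(\cdot,\omega)\le M_j(\cdot,\omega')$ there. By (3.9), $Z(\omega)\le Z(\omega')$. By symmetry $Z$ is constant, hence equal to one. Conversely, if $Z=1$, it is a Nash equilibrium for everyone to hold the bond.

Let $\bar\theta<1$ and $V=X-X^*$, so that
$$R_j=R_j(X^*)\exp\big(-(V_j-\theta_j\bar V)/\delta_j\big).\tag{3.10}$$
Put $U_j(s)=V_j(s,\omega)-V_j(s,\omega')$, and suppose that its maximum $m$, attained at $(j,s)$, is positive. On the $j$-cell of $s$,
$$U_j-\theta_j\bar U\ge(1-\theta_j)m\ge0 .$$
By (3.9), the left side must vanish on the cell. Hence $\theta_j=1$ and $U_k(s)=m$ for all $k$. Repeating the argument at each $(k,s)$ gives $\bar\theta=1$, a contradiction.

Thus $U\le0$, and by symmetry $U=0$. Each $V_j(s,\cdot)$ is therefore constant. Its price is zero, so it vanishes. ∎

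**Remark 3.5.** Independent signals, that is, mixed strategies, also add nothing. In that case $\mathbf E[M_j\mid\mathcal G_j]$ is $e^{-a_jX_j}$ times a function of $\omega$. Equation (2.1) and the budget constraint then force $X_j$ to be pure.

The role of infinite devices is clearest when $n=2$, $\bar\theta=1$ and $\delta_1=\delta_2=\delta$. With $f_j=e^{X_j/(2\delta)}$, condition (2.1) becomes
$$\lambda_1^{-1}\mathbf E[f_2\mid\mathcal G_1]=Zf_1,\qquad\lambda_2^{-1}\mathbf E[f_1\mid\mathcal G_2]=Zf_2 .$$
For each $\omega$, the pair $(f_1,f_2)$ is a positive eigenfunction of one fixed operator on the signals, with eigenvalue $Z(\omega)$. A finite nonnegative matrix has at most one such eigenvalue. On noncompact spaces, these eigenvalues can fill a half-line, as in [14]. This matches the two conditions $Z=1$ and $\underline Z>0$.

We now turn to approximate equilibria, and allow $\underline Z=0$. For a profile with finite payoffs, let the *regret* $\varepsilon_j$ be the supremum of the increase in $c_j$ over all deviations of agent $j$. For $m\in(0,1)$, define
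$$Z_m=\max\{m,\tau Z\},\qquad I(m)=\mathbb E^{\mathbb Q}\Big[\log\frac Z{Z_m}\Big],$$
where $\tau\in[1-m,1]$ is determined by $\mathbb E[Z_m]=1$. As $I(m)$ is a relative entropy, it is nonnegative, and it vanishes exactly when $m\le\underline Z$. Also $I(m)\le-\log(1-m)$.

**Theorem 3.6 (Welfare and regret).** *Let $\bar\theta=1$ and $m\in(0,1)$.*

1. *On any device, a profile with $\bar c\ge\bar\delta\log m$ has $\bar\varepsilon\ge\bar\delta\,I(m)$.*
2. *For every $\eta>0$, there is a profile on a finite device with $\bar c\ge\bar\delta\log m-\eta$ and $\bar\varepsilon\le\bar\delta\,I(m)+\eta$.*

*Proof.* Put $q=Z/Z_m$.

(1) Let $\Phi=\sum_j\alpha_j\Phi_j$. Then $\mathbb E[\Phi]=1$, and $\Phi\ge m$ by (3.3) and the arithmetic–geometric mean inequality. We have $q\le1/\tau$, with equality where $Z_m>m$. Hence $(\Phi-Z_m)(q-1/\tau)\le0$. Taking expectations gives
$$\mathbb E[\Phi q]\le\mathbb E[Z_mq]=1 .$$
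Agent $j$ may add the zero-price claim $(I(m)-\log q)/a_j$ to her wealth. This multiplies $M_j$ by $qe^{-I(m)}$, so
$$\varepsilon_j\ge\delta_j\big(I(m)-\log\mathbb E[\Phi_jq]\big).$$
Averaging over $j$ and using the concavity of the logarithm, we get $\bar\varepsilon\ge\bar\delta\,(I(m)-\log\mathbb E[\Phi q])\ge\bar\delta\,I(m)$.

(2) Fix $\lambda>1/m$ and apply Lemma A.1 to $G=\lambda Z_m-1$. Take a root of weight one at which everyone holds the bond. For each $j$, attach $d$ children of weight $w$, defined by (3.5) with $\xi=\xi_i$. Stop there and normalize the weights. One cell of agent $j$ consists of the root and the $d$ children attached for her. Her other cells are singletons.

On her large cell, the weighted sum of $N_j$ is $\lambda Z_m$. On her singletons, (3.6) gives $N_j\le\kappa$ uniformly in $d$, and their total weight is at most $ndw$, which tends to zero. Hence $\mathbf E[N_j]\to\lambda$ and $\bar c\to-\bar\delta\log\lambda$ as $d\to\infty$.

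On the large cell, any deviation multiplies $N_j$ by $e^{-f}$ for some $f$ with $\mathbb E^{\mathbb Q}[f]=0$. After the deviation, Jensen's inequality gives
$$\mathbf E[N_j]\ge\frac{\lambda\,\mathbb E^{\mathbb Q}[e^{-f}/q]}{1+ndw}\ge\frac{\lambda e^{-I(m)}}{1+ndw}.$$
Thus $\limsup_{d\to\infty}\varepsilon_j\le\delta_jI(m)$. Take $\lambda$ close to $1/m$, and then $d$ large. ∎

**Remark 3.7.** Against pure rivals, an agent can attain $v_j$. Hölder's inequality gives $\bar c\le0$ when $\bar\theta=1$, so pure profiles have $\bar\varepsilon=\bar\delta h-\bar c\ge\bar\delta h$. In contrast, $I(m)\to0$ as $m\to0$, so finite devices achieve arbitrarily small regret in every market. When $\underline Z=0$, as in the Black–Scholes model with a nonzero risk premium, vanishing regret forces $\bar c\to-\infty$.

## 4. The CRRA utility case

Wealth is now positive, which limits the size of a bet on an unlikely event. This restriction produces a threshold in the preferences.

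Since $\delta_j\gamma_j=\theta_j(1-\delta_j)<1$, the linear map $u\mapsto(u_j/\delta_j-\gamma_j\bar u)_j$ has an inverse $A$, given by
$$(Az)_j=\delta_jz_j+\frac{\delta_j\gamma_j}{1-\overline{\delta\gamma}}\;\overline{\delta z}.$$
Let $C=A\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Its entries are the constants $C_1^{(j)}$ of [15]. Put
$$X_j^*=\frac{x_jH^{-C_j}}{\mathbb E[H^{1-C_j}]},\qquad d\mathbb Q_j=\frac{HX_j^*}{x_j}\,d\mathbb P .$$
Because $C_j/\delta_j-\gamma_j\bar C=1$, each $R_j(X^*)$ is constant. Thus $X^*$ is a Nash equilibrium, namely the one found in [15]. Denote its payoffs by $J_j^*$.

We multiply each $M_j$ by a positive constant so that $R_j(X^*)=1$. This does not affect the results of Section 2. In terms of $K_j=X_j/X_j^*$, the budget constraint is $\mathbb E^{\mathbb Q_j}[K_j]=1$, and
$$R_j=K_j^{-1/\delta_j}\hat K^{\gamma_j}=K_j^{\beta_j-1}\prod_{k\ne j}K_k^{\gamma_j/n},\qquad\log K=-A\log R .\tag{4.1}$$
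We describe payoffs by
$$z_j=\log\mathbf E[M_j]=\log(J_j/J_j^*).$$
If $\delta_j<1$, the utility is negative, so agent $j$ prefers smaller $z_j$.

**Theorem 4.1 (Equilibrium payoffs).** *Assume that $\delta_j<1$ for all $j$.*

1. *Every correlated equilibrium satisfies $Az\ge0$.*
2. *If $\gamma_j>n/(n-1)$ for all $j$, then every $z$ with $Az>0$ is attained by a correlated equilibrium on a countable device.*

*Proof.* (1) All entries of $A$ are positive. By (4.1), $K_j=\prod_kR_k^{-A_{jk}}$ is a convex function of $R$. By (2.2) and Jensen's inequality,
$$\mathbf E[K_j\mid\mathcal F_T]\ge e^{-(Az)_j}.$$
Integrating against $\mathbb Q_j$ gives $1\ge e^{-(Az)_j}$.

(2) We first show that the class $\mathcal C$ of pure profiles with bounded $\log K$ is correctable. Fix such a profile, an agent $j$ and $\lambda>\|R_j\|$. Put
$$b=\frac{(n-1)\gamma_j}n>1,\qquad G=(\lambda-R_j)K_j^{1-\beta_j}.$$
Both $G$ and $1/G$ are bounded. By Lyapunov's theorem, there is a partition $E_1,\dots,E_d$ with $\mathbb Q_k(E_i)=1/d$ for all $i$ and $k$. Set
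$$L_i=\Big(G\,\frac{\mathbf 1_{E_i}+d^{-b}}{1+d^{1-b}}\Big)^{1/b},\qquad\ell_{ik}=\mathbb E^{\mathbb Q_k}[L_i].$$
Then $\sum_iL_i^b=G$. With $\kappa$ independent of $i$ and $d$,
$$\frac1{\kappa d}\le L_i\le\kappa\Big(\mathbf 1_{E_i}+\frac1d\Big),\qquad\frac1{\kappa d}\le\ell_{ik}\le\frac{2\kappa}d .\tag{4.2}$$
Define profiles in $\mathcal C$ and weights by
$$K^i_j=K_j,\qquad K_k^i=\frac{L_i}{\ell_{ik}}\quad(k\ne j),\qquad w_i=\prod_{k\ne j}\ell_{ik}^{\gamma_j/n}.$$
By (4.1), $w_iR_j(K^i)=K_j^{\beta_j-1}L_i^b$. Summing over $i$ gives (2.3).

For $k\ne j$, (4.1) and (4.2) give
$$R_k(K^i)\le\kappa\,(dL_i)^{-1/\delta_k+(n-1)\gamma_k/n}\le\kappa .$$
The last step holds because $\gamma_k<1/\delta_k$, so the exponent is negative. Moreover $\sum_iw_i\le\kappa d^{1-b}\to0$. Hence (2.4) holds for large $d$.

Now fix $z$ with $u=Az>0$. By Theorem 2.4, it suffices to find a profile in $\mathcal C$ with $R\le e^z$.

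Let $\mathbf e_k$ be the $k$-th unit vector and $a=A\mathbf e_k$. For $j\ne k$ we have $a_j=\delta_j\gamma_j\bar a<\bar a$. So $A_{kk}$ is the strictly largest entry of this column, and
$$e^{-tA_{kk}}\exp(tA\mathbf e_k)\to\mathbf e_k\qquad(t\to\infty).$$
Let $\Gamma$ be the convex hull of $\{\exp(A\zeta):\zeta\ge0\}$. Given $g\in[0,\infty)^n$ and large $t$, put mass $g_ke^{-tA_{kk}}$ on $\zeta=t\mathbf e_k$ for each $k$, and the remaining mass on $\zeta=0$. The resulting points of $\Gamma$ converge to $\mathbf 1+g$. By convexity $\Gamma\supset(1,\infty)^n$, and in particular $e^u\in\Gamma$.

By Lyapunov's theorem, there is a finitely valued random vector $\zeta\ge0$, with the same law under every $\mathbb Q_j$, such that $\exp(A\zeta)$ has mean $e^u$. Then $K=\exp(A\zeta-u)$ satisfies the budget constraints and defines a member of $\mathcal C$. By (4.1), $\log R=z-\zeta\le z$. ∎

**Theorem 4.2 (A sharp threshold for identical preferences).** *Let $\delta_j=\delta\neq1$ and $\theta_j=\theta\in(0,1]$ for all $j$, with arbitrary initial wealths. Every correlated equilibrium equals $X^*$ almost surely if and only if*
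$$\theta\Big(\frac1\delta-1\Big)\le\frac n{n-1}.$$

*Proof.* The left side is the common value $\gamma$ of the $\gamma_j$. If $\gamma>n/(n-1)$, Theorem 4.1 gives other equilibria. In the remaining cases, take any correlated equilibrium. The $\beta_j$ have a common value $\beta$, and the $\mathbb Q_j$ all equal one measure $\mathbb Q^*$.

Suppose first that $0<\gamma\le n/(n-1)$, so that $\delta<1$ and $\beta<0$. By (2.1) and (4.1),
$$\lambda_jK_j^{1-\beta}=\mathbf E\Big[\prod_{k\ne j}K_k^{\gamma/n}\ \Big|\ \mathcal G_j\Big].$$
The exponents on the right have sum at most one. For almost every $s$, Hölder's inequality and the budget constraints show that the product has $\mathbb Q^*$-mean at most one. Integrating in $\omega$ therefore gives
$$\lambda_j\,\mathbb E^{\mathbb Q^*}\big[K_j^{1-\beta}\big]\le1\qquad\mathbb M\text{-a.s.}$$
The expectation is at least one, with equality only if $K_j(s,\cdot)=1$. Hence $\lambda_j\le1$ and $z\le0$. Since $A$ has positive entries, Theorem 4.1(1) forces $z=0$. So $\lambda_j=1$, and $K_j=1$ almost surely.

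Suppose next that $\gamma<0$, so that $\delta>1$. Now (2.1) reads
$$\mathbf E[\hat K^\gamma\mid\mathcal G_j]=\lambda_jK_j^{1/\delta}.\tag{4.3}$$
Consequently, for every $j$,
$$\Psi(\omega):=\int\hat K(s,\omega)^\gamma\,\mathbb M(ds)=\int\lambda_j(s)K_j(s,\omega)^{1/\delta}\,\mathbb M(ds).$$
This is finite almost surely, because $\mathbb E^{\mathbb Q^*}[\Psi]\le\mathbf E[\lambda_j]$.

Adjoin an independent copy $\omega'$ of $\omega$. Equation (4.3) remains valid when we also condition on $\omega'$. Put
$$V_j(s)=\frac{K_j(s,\omega')}{K_j(s,\omega)},\qquad\nu(ds)=\frac{\hat K(s,\omega)^\gamma}{\Psi(\omega)}\,\mathbb M(ds).$$
Multiply (4.3) by $V_j^{1/\delta}$ and integrate in $s$. Together with the definition of $\Psi$, this gives, for almost every $(\omega,\omega')$,
$$\int V_j^{1/\delta}\,d\nu=\frac{\Psi(\omega')}{\Psi(\omega)}=\int\hat V^\gamma\,d\nu .$$
The weighted arithmetic–geometric mean inequality gives
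$$\hat V^\gamma+\frac{|\gamma|\delta}n\sum_jV_j^{1/\delta}\ge1+|\gamma|\delta,$$
with equality only if $V=\mathbf 1$. Integrating against $\nu$, we get $\Psi(\omega')\ge\Psi(\omega)$.

By symmetry, equality holds for almost every pair. Since $\nu$ is equivalent to $\mathbb M$, it follows that $V=\mathbf 1$ almost surely. Thus $K_j$ does not depend on $\omega$, and the budget constraint gives $K_j=1$. ∎

**Remark 4.3.** In Theorem 4.1(2), the attained vectors are $z_j=u_j/\delta_j-\gamma_j\bar u$ with $u>0$. Letting $u_1\to\infty$ makes the certainty equivalents of all agents except the first arbitrarily large. There is no Pareto improvement on $X^*$, because $Az\ge0$ implies $\overline{\delta z}\ge0$.

These equilibria again require infinite devices. When all $\delta_j<1$, formula (4.1) has the form (3.10), with $V=\log K$ and with $\theta_j(1-\delta_j)$ in place of $\theta_j$. The proof of Theorem 3.4 then shows that a finite device yields only $X^*$.

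## 5. Concluding remarks

Private signals that say nothing about the market can change both existence and uniqueness in the games of [15]. For fully competitive CARA agents, they relax the requirement that $H$ be constant to the requirement that it be bounded away from zero. For identical CRRA agents with $\delta\ne1$, they create new equilibria exactly when $\theta(1/\delta-1)>n/(n-1)$.

We have not decided which boundary points of the two payoff sets are attained. Nor have we classified heterogeneous CRRA populations in which some agent is at or below the threshold. The constructions also rely on rivals' trades being unobserved. If holdings were disclosed before $T$, they could reveal the signals, and a different analysis would be needed.

## Appendix A. Splitting a random variable into bets with zero price

**Lemma A.1.** *Let $G$ be a positive $\mathcal F_T$-measurable variable with $\log G\in L^1(\mathbb Q)$, and put $\ell=\mathbb E^{\mathbb Q}[\log G]$. For every integer $d\ge2$, there are $\xi_1,\dots,\xi_d\in L^1(\mathbb Q)$ and $w>0$ such that*
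$$\mathbb E^{\mathbb Q}[\xi_i]=0,\qquad w\sum_{i=1}^de^{\xi_i}=G,\qquad dw\le\frac{e^{1+\ell}}d,$$
*and*
$$-1\le\xi_i-(\log G-\ell)\le\log(1+d^2).$$

*Proof.* Choose a partition $E_1,\dots,E_d$ with $\mathbb Q(E_i)=1/d$, and set
$$\xi_i=\log G-\ell+\Big(\mathbf 1_{E_i}-\frac1d\Big)\log(1+d^2),\qquad w=\frac{e^\ell(1+d^2)^{1/d}}{d+d^2}.$$
Each $\xi_i$ has $\mathbb Q$-mean zero. Every $\omega$ belongs to exactly one $E_i$, so
$$\sum_ie^{\xi_i}=Ge^{-\ell}(1+d^2)^{-1/d}\big[(d-1)+(1+d^2)\big]=\frac Gw .$$
The remaining bounds follow from $\log(1+d^2)\le d$. ∎
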